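# A note on the number of stationary points of sample average approximation near a critical manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Xu (2012) proved that the Clarke subdifferential of the sample average of $\max(f(x,\xi),0)$ converges uniformly at an exponential rate. This locates the stationary points of the sample problem but does not count them. We count them, allowing an additional smooth term, when the critical points of the expected function form a Morse–Bott manifold $M$ of dimension $d\ge1$. We assume $C^2$ data, a compactly supported Lipschitz density, and transversal kinks whose gradient jumps charge no affine hyperplane. We also assume that either the data are polynomial in $x$ or the smooth part of the Hessian is negative definite on $M$. With $N$ samples, the number of nondegenerate stationary points of each index, divided by $N^{d/2}$, converges in distribution to an explicit integral against the local time of a Gaussian vector field on $M$. If $M$ is compact, the limit for local minimizers is almost surely positive, even when $M$ consists of local maximizers.

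*Keywords:* Sample average approximation; Clarke stationary points; Critical manifold; Local time

## 1. Introduction

When sample average approximation (SAA) is applied to a nonsmooth, nonconvex stochastic program, a solver usually returns only a stationary point. For objectives built from $\max(f(x,\xi),0)$, Sun and Xu [14] showed that the Clarke subdifferentials of the sample averages converge uniformly at an exponential rate. Hence the sample stationary points lie near the true ones. Later work gave rates for weakly convex and composite losses [2,3,11] and showed that uniform laws for subdifferentials can fail without further assumptions [15]. These results say where the stationary points are. We ask how many there are, and how many of them are local minimizers.

For smooth losses, Mei, Bai and Montanari [9] matched nondegenerate critical points of the true problem one to one with those of the sample problem. However, a symmetry of the distribution typically produces a whole manifold of critical points, and the sample breaks the symmetry.

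The closest work is that of Wang, Díaz and Jiang [16], who show that a nonsmooth empirical risk need not inherit a benign population landscape. In a model with Gaussian data, they count local minima near a sphere of saddle points, using Kac–Rice formulas, local limit approximations, and mean and covariance estimates. The use of one- and two-point estimates for such counts therefore already appears in [16]. A much older relative is Smirnov's limit theorem for the number of crossings of the empirical and true distribution functions [12], whose limit is a Brownian local time [7]. Apart from that one-dimensional case, we know of no limit distribution for the count near a critical manifold of positive dimension.

This note gives such a limit in every dimension and codimension. We keep the bounded support and the transversality condition of [14], and add regularity, nondegeneracy and algebraic or curvature conditions; the full list is (C1)–(C5) below. Theorem 3.1 shows that the nondegenerate stationary points of index $j$, each given mass $N^{-d/2}$, converge in distribution to an explicit density times a random measure $\ell$ on $M$. The measure $\ell$ is the same for every index. It is the local time at zero of the tangential part of the limiting gradient noise.

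Proposition 4.1 shows that the support of $\ell$ is the entire zero set of that noise. It follows in Theorem 4.1 that, for compact $M$, the number of nondegenerate local minimizers has exact order $N^{d/2}$ in probability. Since our data are bounded, the model of [16] is not a special case.

## 2. Existing results

Let $f,h:\mathbb R^n\times\mathbb R^r\to\mathbb R$, and let $\xi^1,\xi^2,\dots$ be independent copies of a random vector $\xi$. Put
$$g:=h+\max(f,0),\qquad G(x):=\mathbb E[g(x,\xi)],\qquad G_N(x):=\frac1N\sum_{i=1}^Ng(x,\xi^i).\tag{2.1}$$
The function studied in [14, Section 4] has $h=0$. Derivatives are taken in $x$ unless indicated otherwise. We write
$$v:=\nabla f,\qquad Y:=\nabla h+\mathbf 1_{\{f>0\}}v.$$
Fix an open set $U\subset\mathbb R^n$ and consider the following conditions.

**(C1)** $f$ and $h$ are $C^2$ on $\mathbb R^n\times\mathbb R^r$, and $\xi$ has a Lipschitz density $p$ on $\mathbb R^r$ with compact support $\Xi$.

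**(C2)** $\nabla_\xi f(x,\xi)\ne0$ whenever $x\in U$ and $\xi\in\Theta(x):=\{\xi\in\Xi:f(x,\xi)=0\}$.

A point $x$ is *stationary* if $0\in\partial G_N(x)$, where $\partial$ is the Clarke subdifferential. Each summand is Clarke regular, so this means that
$$\sum_{i=1}^N\big(\nabla h(x,\xi^i)+\lambda_iv(x,\xi^i)\big)=0\tag{2.2}$$
for some $\lambda_i\in[0,1]$, with $\lambda_i=1$ if $f(x,\xi^i)>0$ and $\lambda_i=0$ if $f(x,\xi^i)<0$. The samples with $f(x,\xi^i)=0$ are called *active*.

**Theorem 2.1.** (See [14, Theorem 4.1(ii) and Remark 4.1].) *Let $h=0$, assume (C1) and (C2), and let $\mathcal X\subset U$ be compact. For each small $\epsilon>0$ there are $C,\beta>0$ such that, for large $N$,*
$$\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\ \sup_{\zeta\in\partial G_N(x)}|\zeta-\nabla G(x)|\ge\epsilon\Big\}\le Ce^{-\beta N}.\tag{2.3}$$

Estimate (2.3) gives no information on the structure of the stationary set at small scales. To study that structure we use three classical facts.

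**Lemma 2.1.**

(i) (Esseen [4].) *For a random vector $S\in\mathbb R^k$ and $b,\theta_0>0$,*
$$\sup_z\operatorname{Prob}\{|S-z|\le b\}\le C(k,\theta_0)(1+b)^k\int_{|\theta|\le\theta_0}|\mathbb Ee^{i\theta\cdot S}|\,d\theta.$$

(ii) (Milnor [10].) *A subset of $\mathbb R^k$ defined by weak polynomial inequalities whose degrees sum to $s$ has at most $(2+s)^k$ connected components.*

(iii) (Mecke formula [8].) *If $\Pi$ is a Poisson process with intensity $\gamma$ and $F\ge0$ is measurable, then*
$$\mathbb E\sum F(z_1,\dots,z_k,\Pi)=\int\mathbb EF\Big(z_1,\dots,z_k,\Pi+\sum_i\delta_{z_i}\Big)\,d\gamma^k,$$
*where the first sum is over ordered $k$-tuples of distinct points of $\Pi$.*

We combine (i) with the elementary bound $|\mathbb Ee^{iS}|\le\exp(-2\operatorname{Var}(S)/\pi^2)$, valid for real $S$ with $|S|\le\pi/2$. Below, $c$ and $C$ denote positive constants that do not depend on $N$.

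## 3. Critical manifolds and the limit law for stationary points

For $x\in U$, define a measure on $\Theta(x)$ and two matrices by
$$\nu_x:=\frac{p}{|\nabla_\xi f|}\,\mathcal H^{r-1}\big|_{\Theta(x)},\qquad A(x):=\mathbb E\big[\nabla^2h+\mathbf 1_{\{f>0\}}\nabla^2f\big],\qquad K(x):=\int vv^T\,d\nu_x.\tag{3.4}$$
We call $A$ the *smooth part* of the Hessian. The first lemma is a quantitative form of the almost calmness introduced in [14]. We often write $Y(x)$ for $Y(x,\xi)$.

**Lemma 3.1.** *Assume (C1) and (C2). Let $x,y$ lie in a compact convex subset of $U$, and put $\rho:=|x-y|$.*

(i) *For $\xi\in\Xi$,*
$$|Y(y,\xi)-Y(x,\xi)|\le C\rho+C\mathbf 1_{\{|f(x,\xi)|\le C\rho\}}.\tag{3.5}$$
*The set $\{\xi\in\Xi:|f(x,\xi)|\le t\}$ has Lebesgue measure at most $Ct$. Its measure under any Gaussian law with covariance $\delta^2I$, $\delta\le1$, is at most $Ct/\delta$.*

(ii) *As $x\to x_0$ and $t\downarrow0$, the measure $t^{-1}\operatorname{Law}(f(x,\xi)/t,\xi)$ converges vaguely to $\mathrm{Leb}\otimes\nu_{x_0}$.*

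(iii) *$G\in C^2(U)$, $\nabla G=\mathbb EY$, and $H:=\nabla^2G=A+K$. If $x,y\to x_0$ and $(y-x)/\rho\to e$, then*
$$\rho^{-1}\operatorname{Cov}\big(Y(y)-Y(x)\big)\to\int|v\cdot e|\,vv^T\,d\nu_{x_0}.$$

**Proof.** The sign of $f(\cdot,\xi)$ is constant between $x$ and $y$ unless $|f(x,\xi)|\le C\rho$. This gives (3.5). By (C2), the points where $|f|$ is small lie in finitely many boxes, on each of which some $\partial f/\partial\xi_l$ is bounded away from zero. Using $f$ in place of $\xi_l$ as a variable of integration proves the rest of (i), and also (ii).

Since $\Theta(x)$ is null, dominated convergence gives $\nabla G=\mathbb EY$. Write $Y(y)-Y(x)$ as
$$\big[\nabla h(y)-\nabla h(x)+\mathbf 1_{\{f(x)>0\}}(v(y)-v(x))\big]+\big(\mathbf 1_{\{f(y)>0\}}-\mathbf 1_{\{f(x)>0\}}\big)v(y).$$
The bracket is $O(\rho)$, and its mean is $\rho A(x_0)e+o(\rho)$. With $t=f(x,\xi)/\rho$, we have $f(y,\xi)/\rho=t+v\cdot e+o(1)$ uniformly in $\xi$. The function $\mathbf 1_{\{t+v\cdot e>0\}}-\mathbf 1_{\{t>0\}}$ has $t$-integral $v\cdot e$, and its square has $t$-integral $|v\cdot e|$. Part (ii) now gives the covariance limit. It also shows that $\nabla G$ is strictly differentiable at every $x_0$, with derivative $A+K$. □

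**Definition 3.1.** A stationary point is *nondegenerate* if the following hold:

- the active vectors $v(x,\xi^i)$ are linearly independent;
- their multipliers in (2.2) lie in $(0,1)$;
- the form $\sum_i(\nabla^2h+\lambda_i\nabla^2f)(x,\xi^i)$ is nonsingular on the orthogonal complement of the active vectors.

Its *index* is the number of negative eigenvalues of this restricted form. We write $\mu_N^j$ for the counting measure of the nondegenerate stationary points of index $j$, and $\mu_N^\dagger$ for that of the isolated degenerate ones.

This is the usual notion for the smooth reformulation with variables $z_i\ge f(x,\xi^i)$, $z_i\ge0$. In particular, a nondegenerate point is isolated, and it is a strict local minimizer exactly when its index is zero.

We now add three conditions.

**(C3)** $M:=\{x\in U:\nabla G(x)=0\}$ is a nonempty $C^2$ submanifold of dimension $d\in\{1,\dots,n\}$, and $\ker H(x)$ is its tangent space $T_x$ for every $x\in M$.

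**(C4)** For $x\in M$, we have $\nu_x\neq0$ and $\nu_x\{\xi:\theta\cdot v(x,\xi)=b\}=0$ for all $\theta\ne0$ and $b\in\mathbb R$.

**(C5)** Either $A$ is negative definite on $M$, or $f$ and $h$ are polynomials in $x$ of degree bounded independently of $\xi$.

Condition (C4) holds if $\nu_x\ne0$ and $v$ has a density under $\nu_x$. It implies that $K$ is positive definite on $M$. Thus (C5) is automatic when $M$ consists of local maximizers, since then $A=H-K\prec0$.

Conditions (C1)–(C5) are assumed from now on. Let $\sigma$ be the volume measure of $M$, and let $D(x)$ be the absolute value of the product of the nonzero eigenvalues of $H(x)$. A random vector $S$ is *nonlattice* if $|\mathbb Ee^{i\theta\cdot S}|<1$ for all $\theta\ne0$.

**Lemma 3.2.** *Every $x_0\in M$ has arbitrarily small box neighborhoods $\mathcal V$, called patches, with the following properties.*

(i) *For distinct $x,y\in M\cap\mathcal V$, the vector $(Y(x),Y(y))$ is nonlattice.*

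(ii) *For $x,y\in\mathcal V$ and $\rho=|x-y|$,*
$$\operatorname{Var}\big(\theta\cdot Y(x)+\theta'\cdot(Y(y)-Y(x))\big)\ge c\big(|\theta|^2+\rho|\theta'|^2\big).\tag{3.6}$$

(iii) *$\nu_x(\Theta(y))=0$ for $\sigma\otimes\sigma$-almost every pair $(x,y)$ in $M\cap\mathcal V$.*

(iv) *After permuting coordinates, write $x=(a,b)\in\mathbb R^d\times\mathbb R^{n-d}$. Then $M\cap\mathcal V$ is a graph $b=\psi(a)$ over the base of $\mathcal V$, and in $\mathcal V$*
$$|\nabla G(a,b)-\nabla G(a,b')|\ge c|b-b'|.\tag{3.7}$$

**Proof.** Part (i). Suppose that $\theta\cdot Y(x)+\theta'\cdot Y(y)$ lies almost surely in a coset of $2\pi\mathbb Z$. Take $\xi_0\in\Theta(y)$ with $p(\xi_0)>0$ and $f(x,\xi_0)\ne0$. Near $\xi_0$ this function is continuous on each side of $\Theta(y)$, and it jumps by $\theta'\cdot v(y,\xi_0)$. Hence $\theta'\cdot v(y,\xi_0)\in2\pi\mathbb Z$.

Such points $\xi_0$ have positive $\nu_y$-measure. Otherwise Taylor's formula would give $v\cdot(x-y)=O(\rho^2)$ $\nu_y$-almost everywhere, which contradicts $K\succeq cI$ on a small patch. So (C4) forces $\theta'=0$. By symmetry, $\theta=0$.

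Part (ii). By (i) and continuity, $\operatorname{Cov}Y(x)\succeq cI$ near $x_0$. By Lemma 3.1(iii), (C4) and compactness of the unit sphere, $\operatorname{Cov}(Y(y)-Y(x))\succeq c\rho I$ near $x_0$. By Lemma 3.1(i), the cross term is at most $C\rho|\theta||\theta'|$. It is absorbed when $\rho$ is small.

Part (iii). Fix $y$, so that $\Theta(y)$ is Lebesgue null. Locally, and after permuting the coordinates of $\xi$, the set $\Theta(x)$ lies in a $C^1$ graph $\xi_1=q(x,\xi_{-1})$, on which $\nu_x$ is absolutely continuous with respect to $d\xi_{-1}$. For almost every $\xi_{-1}$, the corresponding section of $\Theta(y)$ is null in $\mathbb R$. Its preimage under $q(\cdot,\xi_{-1})|_M$ is therefore $\sigma$-null, apart from critical points. At a critical point we have $v\perp T_x$, which is a $\nu_x$-null condition by (C4). Fubini's theorem proves the claim.

Part (iv). Choose the coordinates so that $\{0\}\times\mathbb R^{n-d}$ is complementary to $T_{x_0}$. Then $H(x_0)$ is injective on this subspace, and $H$ is continuous. □

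We next construct the limiting random measure. Let $\mathcal W$ be white noise on $\mathbb R^r$, and set
$$Z(x):=\int Y(x,\xi)\sqrt{p(\xi)}\,\mathcal W(d\xi),\qquad x\in U.$$
By (3.5) and Kolmogorov's criterion, $Z$ has a continuous version. On $M$ it has the same covariances as $Y$, since $\mathbb EY=0$ there. For $x\in M$, let $X(x)$ be the orthogonal projection of $Z(x)$ onto $T_x$.

On a patch, express $X$ in a $C^1$ orthonormal tangent frame. The frame changes by $O(\rho)$ between $x$ and $y$. After shrinking the patch, (3.6) therefore gives
$$\operatorname{Var}\big(\theta\cdot X(x)+\theta'\cdot(X(y)-X(x))\big)\ge c\big(|\theta|^2+\rho|\theta'|^2\big).\tag{3.8}$$
Thus the density of $(X(x),X(y))$ is at most $C\rho^{-d/2}$, which is integrable for $\sigma\otimes\sigma$. Put
$$\ell_\epsilon(dx):=(2\pi\epsilon)^{-d/2}e^{-|X(x)|^2/2\epsilon}\,\sigma(dx).$$
For bounded Borel $w$ supported in a patch, dominated convergence shows that $\mathbb E[\ell_\epsilon(w)\ell_{\epsilon'}(w)]$ has a limit as $\epsilon,\epsilon'\downarrow0$. Hence $\ell_\epsilon(w)$ converges in $L^2$. The limits define a random Radon measure $\ell$ on $M$, the *local time of $X$ at zero*. This is the standard construction; see [5].

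Let $\varphi_x$ and $\varphi_{x,y}$ be the densities of $Z(x)$ and $(Z(x),Z(y))$. A *test functional* $\Psi$ is a bounded Lipschitz function of finitely many values of a field on $M$. For $w$ as above, passing to the limit gives
$$\mathbb E[\ell(w)\Psi(Z)]=\int_M w(x)\int_{T_x^\perp}\varphi_x(\alpha)\,\mathbb E[\Psi(Z)\mid Z(x)=\alpha]\,d\alpha\,\sigma(dx),\tag{3.9}$$
$$\mathbb E[\ell(w)^2]=\int_{M^2} w(x)w(y)\int_{T_x^\perp\times T_y^\perp}\varphi_{x,y}(\alpha,\beta)\,d\alpha\,d\beta\,\sigma(dx)\,\sigma(dy).\tag{3.10}$$

The next lemma is a version of Stone's local limit theorem [13] for triangular arrays. Its proof follows Breiman [1].

**Lemma 3.3.** *Let $(\eta_N,\eta'_N)\in\mathbb R^k\times\mathbb R^l$ be uniformly bounded and converge in distribution to $(\eta,\eta')$, where $\eta$ is nonlattice. Suppose that $\sqrt N\,\mathbb E\eta_N\to\alpha$ and $\sqrt N\,\mathbb E\eta_N'\to0$. Let $(S_N,S_N')$ be a sum of $N-O(1)$ independent copies of $(\eta_N,\eta_N')$. Let $(\zeta,\zeta')$ be centered Gaussian with the covariance of $(\eta,\eta')$, and let $\varphi$ be the density of $\zeta$. Then, for $F\in C_c(\mathbb R^k)$ and bounded continuous $\Psi$,*
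$$N^{k/2}\,\mathbb E\big[F(S_N)\Psi(S_N'/\sqrt N)\big]\to\varphi(\alpha)\,\mathbb E[\Psi(\zeta')\mid\zeta=-\alpha]\int F.$$

**Proof.** Choose a strictly positive, continuous, integrable function $F_0$ with compactly supported Fourier transform. First take $F(s)=F_0(s)e^{i\theta_0\cdot s}$ and $\Psi(s')=e^{i\theta'\cdot s'}$. Let $\chi_N$ be the characteristic function of one summand. By Fourier inversion, the left side equals
$$(2\pi)^{-k}\int\widehat F(\theta/\sqrt N)\,\chi_N\big(\theta/\sqrt N,\theta'/\sqrt N\big)^{N-O(1)}\,d\theta.$$
The power of $\chi_N$ is bounded by $Ce^{-c|\theta|^2}$ on the range of integration. For small $|\theta|/\sqrt N$ this follows from the variance bound after Lemma 2.1. Elsewhere it follows from the nonlattice assumption and the locally uniform convergence of $\chi_N$.

The central limit theorem and dominated convergence give the claim for these $F$ and $\Psi$. By Lévy's continuity theorem, the finite measures $N^{k/2}F_0(s)\operatorname{Law}(S_N,S_N'/\sqrt N)$ therefore converge weakly. Dividing by $F_0$ completes the proof. □

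We now compute the density of stationary points at scale $1/N$. For $x\in M$ and $\xi_1,\dots,\xi_k\in\Theta(x)$, let $V$ be the matrix with columns $v(x,\xi_i)$, and let $V^\perp:=\ker V^T$. Define
$$\Gamma(V):=\begin{pmatrix}A(x)&V\\V^T&0\end{pmatrix},\qquad c_j(x):=\sum_{k=0}^n\frac1{k!}\int|\det\Gamma(V)|\,\mathbf 1_{\{\operatorname{ind}(A(x)|_{V^\perp})=j\}}\,d\nu_x^k,\tag{3.11}$$
and set $c_\dagger:=0$. The matrix $\Gamma(V)$ is nonsingular exactly when $V$ has independent columns and $A(x)|_{V^\perp}$ is nonsingular.

Fix $\tau>\sqrt n\sup|v|$, with the supremum taken over a neighborhood of the patch and over $\Xi$. Let $\Pi$ be a Poisson process on $[-\tau,\tau]\times\Xi$ with intensity $\mathrm{Leb}\otimes\nu_x$, and let $J$ be its number of points. For $s\in\mathbb R^n$, consider
$$\Phi(u):=s\cdot u+\tfrac12u^TA(x)u+\sum_{(t,\xi)\in\Pi}\big[\max(t+v\cdot u,0)-\mathbf 1_{\{t>0\}}(t+v\cdot u)\big].\tag{3.12}$$
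Let $\Lambda_x:=\mathrm{Leb}(ds)\otimes\operatorname{Law}(\Pi)$. Definition 3.1 applies to $\Phi$ in the obvious way.

**Lemma 3.4.**

(i) *For $\Lambda_x$-almost every $(s,\Pi)$, all stationary points of $\Phi$ in $[0,1]^n$ are interior and nondegenerate. The $\Lambda_x$-integral of the number of those of index $j$ is $c_j(x)$.*

(ii) *Let $q_N\to q$ and $f_{N,i}\to f_i$, $i=1,\dots,k$, in $C^2([0,1]^n)$. Suppose that all stationary points of $q+\sum_i\max(f_i,0)$ in the cube are interior and nondegenerate. Then, for large $N$, the same holds for $q_N+\sum_i\max(f_{N,i},0)$, with the same number of points of each index.*

**Proof.** Part (i). Apply the Mecke formula to the $k$ active points $(t_i,\xi_i)$, and fix $V$ and the remaining Poisson points. The hyperplanes of the remaining points divide the cube into cells. In a given cell, stationarity with the $k$ added points active reads
$$\big(s-V\mathbf 1_{\{t>0\}}+b,\ t\big)=-\Gamma(V)(u,\lambda),\qquad\lambda\in[0,1]^k.$$
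Here $b$ is constant on the cell, and $\mathbf 1_{\{t>0\}}$ is taken componentwise. The left side is a measure-preserving function of $(s,t)$.

If $\Gamma(V)$ is singular, as it is for $k>n$, the admissible pairs $(s,t)$ form a null set. Otherwise they have measure $|\det\Gamma(V)|$ times the volume of the cell. Boundary values of $u$ or $\lambda$ account for a null set. The restriction $|t_i|\le\tau$ is automatic, because $t=-V^Tu$. Summing over the cells gives (3.11).

Part (ii). Any sequence of stationary points, together with their multipliers, has a subsequence converging to a stationary point of the limit with its unique multipliers. The active multipliers of that point lie in $(0,1)$, so the active sets eventually agree.

For this active set, the stationarity equations and the equations $f_{N,i}=0$ form a square $C^1$ system. Its limit has a nonsingular Jacobian. Hence it has exactly one nearby solution for large $N$, and this solution is nondegenerate with the same index. □

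To apply the lemma to $G_N$, divide space into the cubes $Q_x:=x+[0,1)^n/N$, where $x\in N^{-1}\mathbb Z^n$. Put
$$W_x:=\sum_{i=1}^NY(x,\xi^i),\qquad\alpha_x:=\sqrt N\,\nabla G(x),\qquad f_i(u):=Nf(x+u/N,\xi^i),\qquad t_i:=f_i(0).$$
Call sample $i$ *near* $x$ if $|t_i|\le\tau$. Let $\Pi_x$ be the configuration of the near pairs $(t_i,\xi^i)$, and let $J_x$ be their number. On the unit cube, up to an additive constant,
$$N^2G_N(x+u/N)=W_x\cdot u+q(u)+\sum_{i\text{ near}}\big[\max(f_i(u),0)-\mathbf 1_{\{t_i>0\}}f_i(u)\big],\tag{3.13}$$
where $q(0)=0$, $\nabla q(0)=0$ and
$$\nabla^2q(u)=\frac1N\sum_{i=1}^N\big(\nabla^2h+\mathbf 1_{\{t_i>0\}}\nabla^2f\big)(x+u/N,\xi^i).$$
In particular, if $Q_x$ contains a stationary point, then
$$|W_x|\le C(1+J_x).\tag{3.14}$$

The variable $J_x$ is binomial with bounded mean. By Hoeffding's inequality and uniform continuity, there is a sequence $\epsilon_N\to0$ such that the event
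$$\mathcal G_x:=\Big\{J_x\le\sqrt N,\ \sup_{u\in[0,1]^n}|\nabla^2q(u)-A(x)|\le\epsilon_N\Big\}$$
fails with probability at most $Ce^{-c\sqrt N}$. These statements hold uniformly on compact subsets of $U$, with $\tau$ chosen accordingly.

Fix a type $j\in\{0,\dots,n,\dagger\}$. Put
$$\mathcal N_x:=\mu_N^j(Q_x),\qquad\mathcal N_x^m:=\mathcal N_x\mathbf 1_{\{J_x<m\}}\mathbf 1_{\mathcal G_x}.$$
Let $c_j^m(x)$ be the integral in Lemma 3.4(i) restricted to $\{J<m\}$, with $c^m_\dagger:=0$. Then $c_j^m\uparrow c_j$. Finally, write $Z_N(y):=W_y/\sqrt N$ for $y\in M$.

**Proposition 3.1.** *Let $x\ne y$ be lattice points in a sufficiently small patch, let $\rho=|x-y|$, and let $N$ be large.*

(i) *On $\mathcal G_x$ we have $\mathcal N_x\le C4^{J_x}$.*

(ii) *There are constants $\delta_m$, $m\ge0$, tending to zero, such that*
$$\mathbb E[\mathcal N_x;\,J_x\ge m,\,\mathcal G_x]\le\delta_mN^{-n/2}e^{-c|\alpha_x|^2}.\tag{3.15}$$
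*Moreover,*
$$\mathbb E[\mathcal N_x^m\mathcal N_y^m]\le C_mN^{-n}\rho^{-n/2}\exp\big(-c|\alpha_x|^2-c|\alpha_y-\alpha_x|^2/\rho\big).\tag{3.16}$$

(iii) *Let lattice points $x_N,y_N$ converge to distinct points $\bar x,\bar y$ of $M$ in the patch, with $\alpha_{x_N}\to\alpha$ and $\alpha_{y_N}\to\beta$. For every test functional $\Psi$,*
$$N^{n/2}\,\mathbb E[\mathcal N^m_{x_N}\Psi(Z_N)]\to c_j^m(\bar x)\,\varphi_{\bar x}(\alpha)\,\mathbb E[\Psi(Z)\mid Z(\bar x)=-\alpha].\tag{3.17}$$
*If also $\nu_{\bar x}(\Theta(\bar y))=0$, then*
$$N^n\,\mathbb E[\mathcal N_{x_N}^m\mathcal N_{y_N}^m]\to c_j^m(\bar x)\,c_j^m(\bar y)\,\varphi_{\bar x,\bar y}(\alpha,\beta).\tag{3.18}$$

**Proof.** Part (i). Suppose first that $A\prec0$ on the patch. Let $u,u'$ be stationary points of (3.13) at which each near $f_i$ has the same sign, zero being counted as a sign. Subtract their stationarity equations and take the inner product with $u'-u$.

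We have $|\nabla^2f_i|\le C/N$. For active $i$, the equalities $f_i(u)=f_i(u')=0$ imply that $(u'-u)\cdot\nabla f_i$ is $O(|u'-u|^2/N)$ at both points. For inactive $i$, the two multipliers agree. Hence
$$0\le(-c+\epsilon_N+CJ_x/N)\,|u'-u|^2,$$
and so $u=u'$. The closed cube therefore contains at most $3^{J_x}$ stationary points of any kind.

In the polynomial case, choose an extreme point of the polytope of multipliers. At most $n$ of its coordinates are fractional. Fix their index set $I$ and the values $\lambda_i\in\{0,1\}$ of the other near multipliers. There are at most $3^{J_x}$ choices.

For each choice, consider the pairs $(u,\lambda_I)\in[0,1]^n\times[0,1]^I$ that satisfy the stationarity equation, $f_i(u)=0$ for $i\in I$, and $(2\lambda_i-1)f_i(u)\ge0$ for the other near $i$. By Lemma 2.1(ii), they form at most $C(1+J_x)^{2n}$ components. Each isolated stationary point is the projection of one of these components. This proves (i).

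Part (ii). We have $\operatorname{Prob}\{J_x=k\}\le C^k/k!$. Condition on $k\le\sqrt N$ near samples. The remaining gradients are iid, with mean $\nabla G(x)+O(1/N)$ and covariance at least $cI$. By (3.14), their sum must have norm at most $C(1+k)$.

Split them into two halves. One half must deviate from its mean by at least $\sqrt N(c|\alpha_x|-C)$, which has probability at most $Ce^{-c|\alpha_x|^2}$. Given that half, the other must land in a specified ball of radius $C(1+k)$. By Lemma 2.1(i), this has probability at most $C(1+k)^nN^{-n/2}$. Multiplying by $C4^k$ and summing over $k\ge m$ gives (3.15).

For (3.16), it suffices to bound the probability that $|W_x|,|W_y|\le C_m$. Split the sample into three nearly equal groups. On this event:

- some group's contribution to $W_x$ deviates from its mean by at least $(\sqrt N|\alpha_x|-C_m)/3$;
- some group's contribution to $W_y-W_x$ deviates from its mean by at least $(\sqrt N|\alpha_y-\alpha_x|-2C_m)/3$.

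The increments are bounded and have total variance at most $CN\rho$. Also $N\rho\ge1$ and $\sqrt N|\alpha_y-\alpha_x|\le CN\rho$. The inequalities of Hoeffding, Bernstein and Cauchy–Schwarz thus bound the probability of both deviations by a constant times the exponential in (3.16).

At least one group is involved in neither deviation. Condition on the other two, and apply Lemma 2.1(i) to its contribution to $(W_x,W_y-W_x)$. By (3.6), this supplies the factor $C_mN^{-n/2}(N\rho)^{-n/2}$.

Part (iii). We prove (3.18) first. By Lemma 3.1(ii) and $\nu_{\bar x}(\Theta(\bar y))=0$, a sample is near both $x_N$ and $y_N$ with probability $o(1/N)$. Hence $(\Pi_{x_N},\Pi_{y_N})$ converges to a pair of independent Poisson processes.

On $\{J_{x_N},J_{y_N}<m\}$, condition on the samples that are near either point. The other $N-O(1)$ samples are iid, and their law differs from that of $\xi$ by $O(1/N)$ in total variation. By Lemma 3.2(i), Lemma 3.3 applies to their gradients at the two points. The near samples only translate the sums by bounded vectors. The convergence in Lemma 3.3 is uniform over bounded translations, by equicontinuity, and its limit is translation invariant. Consequently, on configurations with fewer than $m$ points,
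$$N^n\operatorname{Law}(W_{x_N},\Pi_{x_N},W_{y_N},\Pi_{y_N})\to\varphi_{\bar x,\bar y}(\alpha,\beta)\,\Lambda_{\bar x}\otimes\Lambda_{\bar y}\quad\text{vaguely}.$$

The truncated counts are bounded, and by (3.14) they vanish for large $|W|$. The events $\mathcal G_{x_N}$ and $\mathcal G_{y_N}$ fail with probability $o(N^{-n})$.

Suppose that $(W_{x_N},\Pi_{x_N})\to(s,\Pi)$ along outcomes in $\mathcal G_{x_N}$, with all $t$-coordinates of $\Pi$ nonzero. Then the smooth functions in (3.13) converge in $C^2$ to those in (3.12). By Lemma 3.4, the counts eventually agree for $\Lambda_{\bar x}$-almost every $(s,\Pi)$. The same holds at $\bar y$. The extended continuous mapping theorem now gives (3.18).

For (3.17), use the same argument with one cube. In Lemma 3.3, take $\eta'_N$ to be the gradients at the points on which $\Psi$ depends. The near samples change $Z_N$ by only $O(N^{-1/2})$. □

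The main result follows from these estimates.

**Theorem 3.1.** *Assume (C1)–(C5). For $w\in C_c(U)$ and $j=0,\dots,n$,*
$$N^{-d/2}\int w\,d\mu_N^j\ \longrightarrow\ \int_Mw(x)\,\frac{c_j(x)}{D(x)}\,\ell(dx)\qquad\text{in distribution},\tag{3.19}$$
*jointly for any finite collection of pairs $(w,j)$. Moreover, $N^{-d/2}\int w\,d\mu_N^\dagger\to0$ in probability. If $A\prec0$ on $M$, then with probability tending to one, all stationary points in a given compact subset of $U$ are isolated.*

**Proof.** On a compact set disjoint from $M$ we have $|\mathbb EW_x|\ge cN$. By (3.14), Hoeffding's inequality and a union bound over $O(N^n)$ cubes, such a set contains no stationary point with probability tending to one. All relevant events $\mathcal G_x$ also hold with probability tending to one. The last assertion then follows from the proof of Proposition 3.1(i).

For the other assertions, first let $w$ be supported in a patch. Put
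$$T_N:=N^{-d/2}\sum_xw(x)\mathcal N_x^m,\qquad T:=\ell(wc_j^m/D).$$

*Step 1. Lattice sums.* Fix $a$ and a vector $\zeta$. By (3.7), at most $C(1+t)^{n-d}$ lattice values of $b$ satisfy $|N\nabla G(a,b)-\zeta|\le t$. Hence, for $R\ge1$,
$$\sum_b\exp\big(-c|N\nabla G(a,b)-\zeta|^2/R\big)\le CR^{(n-d)/2}.\tag{3.20}$$
Taking $R=N$ and $\zeta=0$ gives $\sum_xe^{-c|\alpha_x|^2}\le CN^{(n+d)/2}$.

Now fix $x$ and sum (3.16) over the shell $R\le N|x-y|<2R$. The first $d$ coordinates of $y$ take at most $CR^d$ values. By (3.20) with $\zeta=N\nabla G(x)$, the sum is at most
$$C_mN^{-n/2}e^{-c|\alpha_x|^2}\,R^{-n/2}R^dR^{(n-d)/2}=C_mN^{-n/2}e^{-c|\alpha_x|^2}R^{d/2}.$$
Sum over dyadic $R\le\epsilon N$ and over $x$, and use (3.15) for the diagonal terms. We find that pairs with $|x-y|\le\epsilon$ contribute at most
$$C_m\big(\epsilon^{d/2}+N^{-d/2}\big)$$
to $\mathbb ET_N^2$.

*Step 2. Moments.* Let $x_N(a,z)$ be the lattice point whose cube contains $(a,\psi(a)+z/\sqrt N)$. Then
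$$\mathbb E[T_N\Psi(Z_N)]=\iint w(x_N)\,N^{n/2}\,\mathbb E[\mathcal N^m_{x_N}\Psi(Z_N)]\,da\,dz.$$
As $N\to\infty$, we have $x_N\to\bar x:=(a,\psi(a))$ and $\alpha_{x_N}\to\alpha:=H(\bar x)(0,z)$. By (3.7) and (3.15), the integrand is dominated by $Ce^{-c|z|^2}$.

The map $z\mapsto\alpha$ is a linear bijection onto $T_{\bar x}^\perp$. The substitution $(a,z)\mapsto(a,\psi(a)+z)$ has Jacobian one, so
$$da\,dz=\sigma(d\bar x)\,d\alpha/D(\bar x).$$
Thus (3.17) and (3.9) give $\mathbb E[T_N\Psi(Z_N)]\to\mathbb E[T\Psi(Z)]$.

Make the same substitution in both variables of $\mathbb ET_N^2$, after inserting a continuous cutoff that removes the pairs with $|x-y|\le\epsilon/2$ and keeps those with $|x-y|\ge\epsilon$. Estimate (3.16) provides domination. By Lemma 3.2(iii), the limit (3.18) holds almost everywhere. Letting $\epsilon\downarrow0$ and using Step 1 and (3.10), we obtain $\mathbb ET_N^2\to\mathbb ET^2$.

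*Step 3. Identification of the limit.* The finite-dimensional distributions of $Z_N$ converge to those of $Z$ on $M$. Expanding the square and using Step 2 therefore gives
$$\mathbb E\big(T_N-\Psi(Z_N)\big)^2\to\mathbb E\big(T-\Psi(Z)\big)^2.$$
The variable $T$ is a square integrable function of the continuous field $Z|_M$. Hence the right side can be made arbitrarily small by the choice of $\Psi$. In other words, $T_N$ and $T$ are approximated in probability, as closely as we wish, by the same test functional of $Z_N$ and of $Z$.

This approximation property survives removal of the truncation. Indeed, (3.15) and Step 1 bound the expected contribution of cubes with $J_x\ge m$ on $\mathcal G_x$ by $C\delta_m$, while $\ell(wc_j^m/D)\to\ell(wc_j/D)$ in $L^1$. Replacing $w(x)$ by the values of $w$ at the stationary points costs $o(1)$ in probability, by uniform continuity and (3.15).

The property is also preserved under finite sums, so a partition of unity extends it to every $w\in C_c(U)$. Finally, any finite family of test functionals of $Z_N$ converges jointly. This proves (3.19) and, since $c_\dagger=0$, the assertion about $\mu_N^\dagger$. □

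**Remark 3.1.** Condition (C5) is used only to bound the number of stationary points in one cube. We do not know whether it can be removed. In the polynomial case with $A$ not negative definite, the theorem makes no assertion about non-isolated stationary points.

## 4. Application

We apply Theorem 3.1 to the local minimizers of $G_N$. Moment estimates alone show that $\ell$ is nonzero with positive probability. To obtain an almost sure statement, we show that every zero of $X$ carries local time nearby. The argument looks for scales at which the field is not unusually large, in the spirit of Kahane's work on slow points [6].

**Proposition 4.1.** *Almost surely, $\operatorname{supp}\ell=\{x\in M:X(x)=0\}$.*

**Proof.** The inclusion $\subset$ follows from the definition of $\ell$ and the continuity of $X$. For the converse, take a coordinate cube in $M$ whose closure lies in a patch, and rescale it to $I=[0,1)^d$. By countability, it suffices to prove that, almost surely, $\ell(I)>0$ if $X$ vanishes somewhere in $I$.

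*Step 1. Decomposition into scales.* In the tangent frame, $X(a)=\int F_a\,d\mathcal W$, where $F_a$ is $\sqrt p$ times the tangential part of $Y$. Let $P_k$ be convolution on $\mathbb R^r$ with the centered Gaussian law of covariance $4^{-k}I$, and put $P_{-1}:=0$. As operators on $L^2$, the $P_k$ increase to the identity.

We may therefore realize $X$ as $\sum_{k\ge0}\Delta_k$, where the $\Delta_k$ are independent centered Gaussian fields with covariances $\langle F_a,(P_k-P_{k-1})F_{a'}\rangle$. Put
$$X_k:=\sum_{i\le k}\Delta_i,\qquad R_k:=X-X_k,\qquad\delta:=2^{-k},\qquad\rho:=|a-a'|.$$

Lemma 3.1(i) gives $\|F_a-F_{a'}\|_1\le C\rho$ and $\|P_k(F_a-F_{a'})\|_\infty\le C\rho/\delta$. Also, $F_a$ is bounded and $P_k$ is a contraction on $L^\infty$. Hence
$$\mathbb E|X_k(a)-X_k(a')|^2\le C\rho^2/\delta,\qquad\big|\operatorname{Cov}\big(R_k(a),R_k(a')-R_k(a)\big)\big|\le C\rho.\tag{4.21}$$

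We claim that
$$c\delta I\preceq\operatorname{Cov}R_k(a)\preceq C\delta I,\tag{4.22}$$
where the lower bound is for large $k$. Let $\theta$ be a unit vector, $F:=\theta\cdot F_a$, and $\zeta$ a standard normal vector in $\mathbb R^r$. Then
$$\operatorname{Var}\big(\theta\cdot R_k(a)\big)=\tfrac12\,\mathbb E\|F(\cdot+\delta\zeta)-F\|_2^2.$$
The function $\sqrt p$ is $\frac12$-Hölder, and $Y$ is Lipschitz in $\xi$ on each side of the kink. With Lemma 3.1(i), this gives $\|F(\cdot+t)-F\|_2^2\le C|t|$, which proves the upper bound.

By (C4), there is a point of the kink at which $p>0$ and $F$ has a nonzero jump. The jump persists, on a fixed neighborhood of that point, under small changes of $(a,\theta)$. For small shifts $t$ in a cone transversal to the kink, it follows that $|F(\cdot+t)-F|\ge c$ on a set of measure at least $c|t|$. Compactness in $(a,\theta)$ gives the lower bound.

By (3.8) and (4.21), the increment $R_k(a')-R_k(a)$ has covariance at least $(c\rho-C\rho^2/\delta)I$. Its cross covariance with $R_k(a)$ is $O(\rho)$. Together with (4.22), this shows that for a small fixed $\epsilon>0$, large $k$ and $0<\rho\le\epsilon\delta$,
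$$\text{the density of }(R_k(a),R_k(a'))\text{ is at most }C(\delta\rho)^{-d/2}.\tag{4.23}$$

*Step 2. Every zero has infinitely many good scales.* Let $I_i(a)$ be the dyadic cube of side $2^{-i}$ containing $a$. Let $\eta_i(a)$ be the $C^{3/4}$ norm of $2^{i/2}\Delta_i$ on $I_i(a)$, after this cube is rescaled to unit size.

By (4.21) and (4.22), the rescaled field has bounded variance, and its increments have variance at most $C|u-u'|^2$. Kolmogorov's criterion and Gaussian concentration give $\mathbb Ee^{\eta_i(a)}\le C$, uniformly in $i$ and $a$.

The vector $(\eta_0(a),\dots,\eta_m(a))$ has independent entries and depends on $a$ only through $I_m(a)$. Therefore
$$\operatorname{Prob}\Big\{\max_a\sum_{i\le m}\eta_i(a)>\lambda_0m\Big\}\le2^{dm}C^{m+1}e^{-\lambda_0m}.$$
Choose $\lambda_0$ large. By the Borel–Cantelli lemma, almost surely,
$$\sum_{i\le m}\eta_i(a)\le\lambda_0m\qquad\text{for all large }m\text{ and all }a\in I.\tag{4.24}$$
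In particular, $\sum_k\Delta_k$ converges uniformly.

Suppose that $X(a_0)=0$. For $a\in I_k(a_0)$,
$$|X_k(a)|\le\sum_{i\le k}|\Delta_i(a)-\Delta_i(a_0)|+\sum_{i>k}|\Delta_i(a_0)|\le C2^{-k/2}\sum_{i\ge0}2^{-|i-k|/4}\eta_i(a_0).$$
By (4.24), the average of the last sum over $m<k\le2m$ is at most a deterministic constant for all large $m$. Hence there is a deterministic $\lambda$ for which the event
$$E_k:=\big\{|X_k|\le\lambda2^{-k/2}\text{ on some dyadic cube of side }2^{-k}\text{ in }I\big\}$$
occurs infinitely often whenever $X$ has a zero in $I$.

*Step 3. Conclusion.* Let $\mathcal F_k$ be the $\sigma$-field generated by $\Delta_0,\dots,\Delta_k$. On $E_k$, choose in an $\mathcal F_k$-measurable way a cube $I'$ of diameter $\epsilon\delta$ on which $|X_k|\le\lambda\sqrt\delta$. Apply (4.22) and (4.23) to the measures approximating $\ell$, and pass to the $L^2$ limit. For large $k$, this gives on $E_k$
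$$\mathbb E[\ell(I')\mid\mathcal F_k]\ge c\delta^{d/2},\qquad\mathbb E[\ell(I')^2\mid\mathcal F_k]\le C\iint_{I'\times I'}(\delta\rho)^{-d/2}\,da\,da'\le C\delta^d.$$
By Cauchy–Schwarz, $\operatorname{Prob}\{\ell(I)>0\mid\mathcal F_k\}\ge c$ on $E_k$. By Lévy's zero–one law, these conditional probabilities converge almost surely to $\mathbf 1_{\{\ell(I)>0\}}$. Step 2 completes the proof. □

**Theorem 4.1.** *Assume (C1)–(C5), and suppose that $M$ is compact. Let $\mathcal X\subset U$ be a compact neighborhood of $M$, and put $S_N^j:=\mu_N^j(\mathcal X)$.*

(i) *Jointly in $j=0,\dots,n$, the variables $N^{-d/2}S_N^j$ converge in distribution to $S^j:=\int_M(c_j/D)\,d\ell$. With the covariance of $X(x)$ taken on $T_x$,*
$$\mathbb ES^j=\int_M\frac{c_j(x)}{D(x)\sqrt{\det(2\pi\operatorname{Cov}X(x))}}\,\sigma(dx).$$

(ii) *We have $c_0\ge\det K>0$ on $M$, and $0<S^0<\infty$ almost surely. Hence, for every $\epsilon>0$, there is a constant $C$ such that*
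$$\liminf_{N\to\infty}\operatorname{Prob}\big\{C^{-1}N^{d/2}\le S_N^0\le CN^{d/2}\big\}\ge1-\epsilon.$$

(iii) *If $A\prec0$ on $M$, in particular if $M$ consists of local maximizers of $G$, then*
$$\sum_{j=0}^nc_j(x)\,z^{n-j}=\det\big(zK(x)-A(x)\big).$$

**Proof.** Part (i). Apply Theorem 3.1 with $w$ equal to one near $M$ and supported in $\mathcal X$. With probability tending to one, the rest of $\mathcal X$ contains no stationary point. The formula for the mean follows from (3.9).

Part (ii). For $k=n$, the integrand in (3.11) with $j=0$ is $(\det V)^2$. Expanding the determinants gives $\int(\det V)^2d\nu_x^n=n!\det K$. Thus $c_0\ge\det K$.

By the stochastic Fubini theorem and the continuity of $Z$, the Gaussian function
$$x\mapsto\int g(x,\xi)\sqrt{p(\xi)}\,\mathcal W(d\xi)$$
has a $C^1$ version with gradient $Z$. Its restriction to the compact manifold $M$ attains a minimum, and $X$ vanishes there. By Proposition 4.1, $\ell(M)>0$ almost surely. The assertions follow from (i).

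Part (iii). A term of (3.11) with $k$ active vectors now has index $n-k$. With $B:=(-A)^{-1/2}$,
$$|\det\Gamma(V)|=\det(-A)\,\det\big((BV)^TBV\big).$$
By the Cauchy–Binet formula and the expansion used in (ii), the integral of the last determinant is $k!$ times the sum of the principal $k\times k$ minors of $BKB$. Summing over $k$ gives $\det(-A)\det(I+zBKB)=\det(zK-A)$. □

**Example 4.1** (A sphere of maximizers). Let $n\ge2$, and let $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^n$ have a rotation invariant Lipschitz density with compact support. Put $a:=\mathbb E[\max(\xi_0,0)]/\sqrt2$, and take
$$f=\xi_0+\xi'\cdot x,\qquad h=-\tfrac a2|x|^2.$$
Then $G(x)=a\sqrt{2(1+|x|^2)}-\frac a2|x|^2$. On $U=\mathbb R^n\setminus\{0\}$, its critical set is the unit sphere, which consists of global maximizers. Conditions (C1)–(C5) hold, with
$$A=-aI,\qquad K=a\big(I-\tfrac12xx^T\big),\qquad D=a/2.$$
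Theorem 4.1 gives
$$\sum_jS^jz^{n-j}=a^{n-1}\ell(M)\,(1+z)^{n-1}(2+z),\qquad\ell(M)>0\text{ almost surely}.$$
In the plane, $G_N$ thus has of order $\sqrt N$ stationary points near the circle. The ratios of local maximizers, saddle points and local minimizers converge in probability to $2:3:1$, although $G$ has no local minimizer near the circle.

**Example 4.2** (The case $h=0$). Let $n\ge2$. Let $\xi_0$ and $\xi'$ be independent, with compactly supported Lipschitz densities. Suppose that the density of $\xi_0$ is even and equals $b>0$ on $[-1,1]$, and that $\xi'$ has mean zero and identity covariance. For $f=\xi_0+\xi'\cdot x-\frac a2|x|^2$ and $h=0$, we have near the origin
$$G(x)=G(0)-\frac{a-2b}{4}|x|^2+\frac{a^2b}{8}|x|^4.$$
If $a$ is slightly larger than $2b$, then $|x|^2=(a-2b)/(a^2b)$ defines a sphere of local minimizers, and (C1)–(C5) hold near it.

By Theorem 2.1, the sample stationary points approach this sphere with probability tending to one exponentially fast. By Theorem 4.1, the number of nondegenerate local minimizers among them has exact order $N^{(n-1)/2}$ in probability.
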